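# Scale-mixed stable distributions and an analogue of Lévy's theorem for random sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of a random number $N_n$ of independent identically distributed random vectors are studied without assuming that either the non-random sums or the indices converge. The indices are independent of the summands, and there is no centering. The scalar normalization satisfies $d_n\to\infty$ and $d_{n+1}/d_n\to1$, and the limit $Z$ is not identically zero. It is proved that $|Y|Z$ and $|Z|Y$ always have the same law for some strictly stable vector $Y$ independent of $Z$. Attraction of the summands to a strictly stable law and convergence of the normalized indices are shown to be simultaneously necessary in three cases: $N_n/\mathsf EN_n$ is uniformly integrable; $Z$ has all moments of orders below two; two coordinates of a summand are independent and the corresponding coordinates of $Z$ are linearly independent. If the normalized indices have a nonzero subsequential limit with all moments of orders below one, then $Z$ is a scale mixture of a strictly stable law. No single moment of order below one suffices: a limit law in the plane is constructed that is not such a mixture. The results are applied to the generalized Linnik distribution.

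## 1. Introduction

Let $X_1,X_2,\ldots$ be independent identically distributed random vectors in $\mathbb R^r$, and let $S_k=X_1+\dots+X_k$. Let $N_n$ be nonnegative integer-valued random variables independent of the summands. Throughout the paper, $d_n$ are positive numbers with
$$d_n\to\infty,\qquad d_{n+1}/d_n\to1 .$$
The subject of the paper is the convergence
$$S_{N_n}/d_n\Longrightarrow Z,\qquad \mathsf P(Z\ne0)>0. \tag{1}$$
The condition on $d_{n+1}/d_n$ excludes lacunary sequences. Without it, Khinchin's theorem on partial attraction would give every symmetric infinitely divisible limit, even with non-random indices.

The usual way to obtain (1) is the transfer theorem of Gnedenko and Fahim [5]. Suppose that for a strictly $\alpha$-stable vector $Y$, numbers $a_k>0$ and integers $k_n\to\infty$,
$$S_k/a_k\Longrightarrow Y,\qquad a_{k_n}/d_n\to1,\qquad N_n/k_n\Longrightarrow U. \tag{2}$$
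Then $S_{N_n}/d_n\Longrightarrow U^{1/\alpha}\circ Y$, where $\circ$ denotes a product of independent factors. Korolev and Zeifman [9] studied these *scale-mixed stable* laws for elliptically contoured $Y$. Assuming the convergence of the non-random sums, they proved that the convergence of the indices is necessary. They also showed that the generalized Linnik law can arise from heavy-tailed summands with gamma-like indices, or from finite-variance summands with heavy-tailed indices. They asked which of the two explanations should be expected.

Lévy's theorem on ordinary sums is stronger in kind. It assumes nothing about the summands, and stability is a consequence of convergence. We look for the corresponding statement about random sums: what follows from (1) alone?

The converse theorems known to us take one of the two ingredients as given. This is the setting of Szász and Freyer [16], of the multivariate results in [4, 11], and of [8, 9]; see also [6]. Recently Sarantsev [12, Lemma 3.5] derived the stable attraction of the summands when the indices run through a composition semigroup of offspring distributions. With both ingredients unspecified, the closest result is that of Szász [15] for triangular arrays. There the limit is a mixture of convolution powers of an infinitely divisible law, obtained along a subsequence. That conclusion involves no stability.

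The main results are as follows.

* Every limit in (1) satisfies $|Y|\circ Z\stackrel d=|Z|\circ Y$ for some strictly stable $Y$ (Theorem 1).
* All of (2) follows from (1) if $N_n/\mathsf EN_n$ is uniformly integrable. The same is true for arbitrary indices if $Z$ has all moments of orders below two, or if two coordinates of $X_1$ are independent and the corresponding coordinates of $Z$ are linearly independent (Theorem 2).
* The limit is scale-mixed stable if the normalized indices have a nonzero subsequential limit with all moments of orders below one (Theorem 3).
* Each of the two Linnik schemes of [9] is forced by a simple condition (Corollary 3). For $\alpha<2$ there is a further scheme, whose summands lie in no stable domain of attraction (Theorem 4).
* The moment condition of Theorem 3 cannot be replaced by a single moment of order $p<1$. In the plane, (1) has limits that are not scale-mixed stable (Theorem 5).

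Section 2 contains the notation and a compactness argument. In Section 3 we show that all dilations of $Z$ are laws of one Lévy process at independent random times, and that the Laplace transforms of these times solve a transport equation. This yields Theorem 1. The convergence criteria are proved in Section 4, and the new limit law is constructed in Section 5.

## 2. Preliminaries

### 2.1. Notation and definitions

We write $|\cdot|$ for the Euclidean norm and $\mathbb C_+=\{s:\operatorname{Re}s>0\}$. Complex powers take principal values, and $0^{i\tau}=0$. The characteristic functions of $X_1$ and $Z$ are $\varphi$ and $f$.

An *exponent* is a continuous function $\Psi$ on $\mathbb R^r$ such that $e^{-u\Psi}$ is a characteristic function for every $u>0$. We use the following standard facts [2, 13, 14].

Exponents form a convex cone closed under locally uniform convergence. The functions $1-\varphi$ and $\operatorname{Re}\Psi$ are exponents. So is $B(\Psi)$ for every Bernstein function $B$ with $B(0)=0$. Moreover,
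$$|\Psi(t+t')-\Psi(t)-\Psi(t')|\le2|\Psi(t)\Psi(t')|^{1/2}, \tag{3}$$
so $|\Psi|^{1/2}$ is subadditive. The zeros of $\operatorname{Re}\Psi$ form a closed group of periods of $\operatorname{Re}\Psi$. Hence
$$D_\Psi=\{t:\operatorname{Re}\Psi(t)>0\}$$
is either open and dense, or empty. In the second case $\Psi(t)=-it^\top v$ for some $v$.

### 2.2. Scale mixtures of strictly stable distributions

A vector $Y$ is *strictly $\alpha$-stable* if its characteristic function is $e^{-\Psi}$, where $\Psi\not\equiv0$ is an exponent and $\Psi(ct)=c^\alpha\Psi(t)$ for $c>0$. Nonzero constant vectors are included, with $\alpha=1$.

A *scale-mixed stable* law is the law of $U^{1/\alpha}\circ Y$ with $U\ge0$. Its characteristic function is $\psi(\Psi(t))$, where $\psi$ is the Laplace transform of $U$. Every such law with $U\not\equiv0$ occurs in (1): take $X_1\stackrel d=Y$, $N_n=\lceil nU\rceil$ and $d_n=n^{1/\alpha}$.

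**Lemma 1.** *Let $f(t)=G(\Lambda(t))\not\equiv1$ be a real characteristic function, where $\Lambda\ge0$ is homogeneous of degree one. Let $1-f(t)=O(|t|^\beta)$ at the origin for some $\beta>0$. If $f$ corresponds to $U^{1/\alpha}\circ Y$ with $Y$ strictly $\alpha$-stable, then the exponent $\Psi$ of $Y$ equals $c\Lambda^\alpha$ with $c>0$.*

**Proof.** Take $0<q<\min(\alpha,\beta)$ and compute $\int_0^\infty(1-f(\lambda t))\lambda^{-1-q}d\lambda$ from both representations. This gives
$$c_1\Lambda(t)^q=c_2\,\mathsf EU^{q/\alpha}\,\Psi(t)^{q/\alpha},\qquad c_1,c_2\in(0,\infty).$$
Tonelli's theorem applied to the real parts shows that $\mathsf EU^{q/\alpha}<\infty$, which justifies the computation. ∎

### 2.3. Limit exponents

Assume (1) here and in Section 3. For an exponent $\Psi\not\equiv0$ and $c>0$ put
$$M_\Psi(c)=\max_{|t|\le c}|\Psi(t)|,\qquad T_c\Psi(t)=\Psi(ct)/M_\Psi(c).$$
Further, put
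$$H(\lambda)=\max_{|t|\le1}|1-\varphi(t/\lambda)|,\qquad \Psi_\lambda(t)=\frac{1-\varphi(t/\lambda)}{H(\lambda)},\qquad U_n=N_nH(d_n).$$
The function $H$ is positive, continuous and nonincreasing, and it tends to zero. Let $\mathcal K$ be the set of locally uniform cluster points of $\Psi_\lambda$ as $\lambda\to\infty$. The next lemma is a variant of the subsequence principle of [15].

**Lemma 2.**

(i) *The sequence $U_n$ is tight, and no subsequence tends to zero in probability. The family $\Psi_\lambda$ is relatively compact as $\lambda\to\infty$. The set $\mathcal K$ is compact, is invariant under all $T_c$, and is the cluster set of $\Psi_{d_n}$.*

(ii) *There are $\gamma>0$ and $C\ge1$ such that every $\Psi\in\mathcal K$ satisfies $M_\Psi(c)\le Cc^\gamma$ for $c\le1$ and $M_\Psi(c)\ge c^\gamma/C$ for $c\ge1$.*

(iii) *For $\Psi\in\mathcal K$ there is a unique law on $[0,\infty)$ whose Laplace transform $\psi_\Psi$ satisfies $f=\psi_\Psi(\Psi)$. This law depends continuously on $\Psi$. It is the limit of $U_n$ along any subsequence on which $\Psi_{d_n}\to\Psi$.*

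**Proof.** (i) Let $k\ge1$ and $\eta=\max_{|t|\le1}|1-\varphi^k(t/\lambda)|$. If $\eta\le1/2$, then taking continuous logarithms on the unit ball gives
$$k|1-\varphi(t/\lambda)|\le k|\log\varphi(t/\lambda)|\le2\eta .$$
Thus in all cases
$$\min(1,kH(\lambda))\le2\eta\le2\mathsf E\min(2,|S_k|/\lambda).$$
Consequently
$$\limsup_n\mathsf E\min\big(1,N_nH(Rd_n)\big)\le\epsilon(R):=2\mathsf E\min(2,|Z|/R), \tag{4}$$
and $\epsilon(R)\to0$ as $R\to\infty$. For integer $R$, subadditivity gives $H(d_n)\le R^2H(Rd_n)$. So $U_n$ is tight.

For $|t|\le1$ we have $|1-\mathsf E\varphi^{N_n}(t/d_n)|\le\mathsf E\min(2,U_n)$. Since $f\not\equiv1$ on the unit ball, there is $\delta\in(0,1)$ with $\mathsf P(U_n>\delta)>\delta$ for all large $n$. Then (4) yields, for $R\ge1$,
$$\limsup_n\max_{|t|\le1/R}|\Psi_{d_n}(t)|=\limsup_n\frac{H(Rd_n)}{H(d_n)}\le\frac{\epsilon(R)}{\delta^2}. \tag{5}$$
Also $|\Psi_\lambda(t)|\le(1+|t|)^2$. By (3) and (5), the functions $\Psi_{d_n}$ are equicontinuous on compact sets, and hence relatively compact.

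As $\lambda\to\infty$ we can choose $n\to\infty$ with $d_n/\lambda\to1$. The identity $T_c\Psi_\lambda=\Psi_{\lambda/c}$ now gives the remaining assertions.

(ii) By (5), there is $R>1$ with $M_\Psi(1/R)\le1/2$ on $\mathcal K$. Iterate the identity $M_\Psi(cc')=M_\Psi(c)M_{T_c\Psi}(c')$.

(iii) Along a subsequence on which $\Psi_{d_n}\to\Psi$ and $U_n\Longrightarrow U$, we get $f(t)=\mathsf Ee^{-U\Psi(t)}$. The range of $\Psi$ either is the imaginary axis or contains a curve in $\mathbb C_+$. In both cases the law of $U$ is determined. Uniqueness and tightness give the convergence and continuity assertions. ∎

**Lemma 3.** *If $\mathcal K=\{\Psi\}$, then (2) holds, and $Y$ has exponent $\Psi$.*

**Proof.** Since $T_c\Psi=\Psi$, the function $M_\Psi$ is multiplicative. So $\Psi(ct)=c^\alpha\Psi(t)$ with $\alpha>0$, and $H(\lambda/c)/H(\lambda)\to c^\alpha$.

For large $k$ choose $a_k$ with $kH(a_k)=1$. Then $k(1-\varphi(t/a_k))\to\Psi(t)$, so $S_k/a_k\Longrightarrow Y$. Put $k_n=\lceil1/H(d_n)\rceil$. Then $H(a_{k_n})\sim H(d_n)$, and therefore $a_{k_n}\sim d_n$. Finally, $N_n/k_n$ converges by Lemma 2(iii). ∎

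## 3. General properties of the limit distributions

### 3.1. A transport equation

For $\Psi\in\mathcal K$ and $x\in\mathbb R$ put
$$F_\Psi(x,s)=\psi_{T_c\Psi}\big(s/M_\Psi(c)\big),\qquad c=e^{-x}.$$
Then $F_\Psi(x,\cdot)$ is the unique Laplace transform of a law on $[0,\infty)$ such that
$$f(e^xt)=F_\Psi(x,\Psi(t)),\qquad t\in\mathbb R^r. \tag{6}$$
By Lemma 2, this law is not concentrated at zero, $F_\Psi(x,s)$ is continuous in $(\Psi,x,s)$, and $F_\Psi(x,s)\to1$ as $x\to-\infty$.

**Lemma 4.** *Let $\Psi\in\mathcal K$ with $D_\Psi\neq\varnothing$. Put $F=F_\Psi$ and $g(x)=F(x,1)$. Then $g$ is continuously differentiable and strictly decreasing. There is a function $L$, holomorphic in $\mathbb C_+$, with $L(1)=0$ and $L'$ positive and completely monotone on $(0,\infty)$, such that*
$$F(x,s)=g(x+L(s)),\qquad s>0, \tag{7}$$
$$L(0+)=-\infty,\qquad L(s)\ge\gamma^{-1}\log s-C\quad(0<s\le1). \tag{8}$$
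*If $0<\alpha<\infty$ and $1-g(x)=O(e^{\beta x})$ as $x\to-\infty$ for every $\beta<\alpha$, then $e^{\alpha L}$ is a Bernstein function.*

**Proof.** Fix $t\in D_\Psi$ and put $w(y)=\Psi(e^yt)$. By (6), $F(x,w(y))=f(e^{x+y}t)$. The function $w$ is injective. Otherwise $f(e^xt)$ would be periodic in $x$, hence identically one, whereas $|f(t)|<1$.

Let $\Phi_{a,b}(s)=\int_a^bF(x,s)\,dx$. Then $\Phi_{a,b}(w(y))=\int_{a+y}^{b+y}f(e^xt)\,dx$, so
$$\frac d{dy}\Phi_{a,b}(w(y))=F(b,w(y))-F(a,w(y)).$$
Choose an interval on which $w\in\mathbb C_+$ and $\Phi_{0,1}'(w)\ne0$. By the inverse function theorem, $w$ is differentiable there and $w'=V(w)$, where
$$V(s)=\frac{F(1,s)-F(0,s)}{\Phi'_{0,1}(s)} .$$
Therefore $F(b,s)-F(a,s)=V(s)\Phi_{a,b}'(s)$ on an arc. By the identity theorem for meromorphic functions, this holds throughout $\mathbb C_+$.

For $s>0$ we have $\partial_sF<0$. So $V$ is finite and real on $(0,\infty)$, and
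$$\partial_xF(x,s)=V(s)\,\partial_sF(x,s).$$
Since $F(-\infty,s)=1>F(x,s)$, we have $V(s)>0$. Put $L(s)=\int_1^sdv/V(v)$. Then $F$ is constant along the curves $x+L(s)=\text{const}$. This proves (7), and also $g'<0$.

Next,
$$(1-g(+\infty))L'(s)=\int_{\mathbb R}-\partial_sF(x,s)\,dx$$
is an integral of completely monotone functions. Thus $L'$ is completely monotone, and $L$ extends to $\mathbb C_+$.

The equality $F(0,0)=1$ gives $L(0+)=-\infty$. By compactness of $\mathcal K$, the numbers
$$g\big(L(M_\Psi(c))-\log c\big)=\psi_{T_c\Psi}(1)$$
stay away from one. Hence $L(M_\Psi(c))\ge\log c-C$, and (8) follows from Lemma 2(ii).

Finally, for $0<\beta<\alpha$,
$$e^{\beta L(s)}\int_{\mathbb R}(1-g(x))e^{-\beta x}dx=\int_{\mathbb R}(1-F(x,s))e^{-\beta x}dx .$$
The right-hand side is a Bernstein function. Let $\beta\uparrow\alpha$. ∎

**Lemma 5.** *In the setting of Lemma 4, put $\ell(t)=L(\Psi(t))$ for $t\in D_\Psi$. For real $\tau\ne0$,*
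$$\mathsf E(-it^\top Z)^{i\tau}=\mu(\tau)e^{i\tau\ell(t)},\qquad \mu(\tau)=-\frac1{\Gamma(1-i\tau)}\int_{\mathbb R} e^{-i\tau x}dg(x). \tag{9}$$
*In particular,*
$$\ell(e^xt)=\ell(t)+x\qquad\text{whenever } t,\ e^xt\in D_\Psi. \tag{10}$$

**Proof.** Take $\vartheta\in C_c^\infty(\mathbb R\setminus\{0\})$ and put $\chi(x)=\int e^{-i\tau x}\vartheta(\tau)d\tau$. Integration by parts and (7) give
$$\int\chi(x)F(x,s)\,dx=\int\vartheta(\tau)\Gamma(-i\tau)\mu(\tau)e^{i\tau L(s)}d\tau$$
for $s>0$. By analyticity this holds for $s\in\mathbb C_+$. In the same way,
$$\int\chi(x)\exp(-e^xv)\,dx=\int\vartheta(\tau)\Gamma(-i\tau)v^{i\tau}d\tau$$
for $v\in\mathbb C_+$. This identity extends to imaginary $v\neq0$ by continuity, and both sides vanish at $v=0$.

Put $s=\Psi(t)$ and $v=-it^\top Z$, take expectations, and use (6). Since $\vartheta$ is arbitrary, we obtain (9). As $\mu(\tau)\ne0$ for small $\tau$, (10) follows. ∎

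### 3.2. A product representation

**Theorem 1.** *If (1) holds, then there is a strictly stable vector $Y$ such that*
$$|Y|\circ Z\stackrel d=|Z|\circ Y .$$

Thus every limit becomes scale-mixed stable after multiplication by a suitable independent positive variable. The exponent of $Y$ is obtained by averaging over dilations. This device is classical [3], and [1] uses it for semistable laws. The main step below is to identify the average with $e^{\beta\ell}$.

**Proof.** If $D_\Psi=\varnothing$ for some $\Psi\in\mathcal K$, then $Z\stackrel d=Uv$, and we take $Y=v$. Assume that this is not the case.

*Choice of $\Psi$.* Choose $\Psi\in\mathcal K$ so that $E=\{\operatorname{Re}\Psi=0\}$ contains a linear subspace of the largest possible dimension. By periodicity, $\operatorname{Re}\Psi$ is bounded on the span of $E$. So every cluster point of $T_c\Psi$ as $c\to\infty$ has zero real part on that span. By maximality, $E$ is itself a subspace, and it is proper.

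The vectors $t$ with $\sup_{c>0}|\Psi(ct)|<\infty$ also form a subspace, by subadditivity. It is proper by Lemma 2(ii). Let $D_0$ be the complement of the union of these two subspaces.

*The stable exponent.* For $0<\beta<\gamma$ put
$$\Lambda_\beta(t)=\beta\int_{\mathbb R}\frac{\Psi(e^xt)}{1+\Psi(e^xt)}e^{-\beta x}dx .$$
The integral converges locally uniformly. It defines a strictly $\beta$-stable exponent with positive real part on $D_0$.

Since $L'$ is completely monotone, so is $e^{-\beta L}$. Hence $q(s)=(1+s)^{-2}e^{-\beta L(s)}$ is the Laplace transform of a nonnegative function. By (8), $q$ is integrable on $(0,\infty)$. Therefore $Q(s)=\int_s^\infty q$ is the Laplace transform of an integrable function. It is continuous on $\overline{\mathbb C}_+$ and tends to zero as $|s|\to\infty$ there. Put
$$P(s)=Q(s)+\frac s{1+s}e^{-\beta L(s)},\qquad\text{so that}\quad P'(s)=-\beta\frac s{1+s}e^{-\beta L(s)}L'(s).$$

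Let $t\in D_0$ and $w(x)=\Psi(e^xt)$. By (10), $L(w(x))=\ell(t)+x$. Hence $L'(w)w'=1$ outside a discrete set of values of $x$. Outside this set,
$$\frac d{dx}P(w(x))=-\beta e^{-\beta\ell(t)}\frac{w(x)}{1+w(x)}e^{-\beta x}.$$
We have $P(w(x))\to Q(0)$ as $x\to-\infty$. We also have $P(w(x))\to0$ along a sequence $x\to+\infty$ on which $|w(x)|\to\infty$. Integration gives
$$\Lambda_\beta(t)=Q(0)e^{\beta\ell(t)},\qquad t\in D_0 .$$
This holds for every $\beta\in(0,\gamma)$, and the left-hand side has positive real part. So $|\beta\operatorname{Im}\ell(t)|<\pi/2$.

*Comparison of the laws.* Fix $\beta$, and let $Y$ have exponent $\Lambda_\beta/Q(0)$. The derivation of (9), applied to $\exp(-e^{\beta x}s)$, gives
$$\mathsf E(-it^\top Y)^{i\tau}=\frac{\Gamma(1-i\tau/\beta)}{\Gamma(1-i\tau)}e^{i\tau\ell(t)},\qquad t\in D_0. \tag{11}$$
For real $y$ we have $(-iy)^{i\tau}=e^{\pi\tau/2}y_+^{i\tau}+e^{-\pi\tau/2}y_-^{i\tau}$. Using (9) and (11) at $t$ and $-t$, we find
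$$\mathsf E(t^\top Z)_\pm^{i\tau}=c(\tau)\,\mathsf E(t^\top Y)_\pm^{i\tau},\qquad t\in D_0,\ \tau\neq0,$$
where $c(\tau)$ does not depend on $t$.

Suppose that $W_1,W_2\ge0$ satisfy $\mathsf EW_2^{i\tau}=c(\tau)\mathsf EW_1^{i\tau}$. By uniqueness for Mellin transforms, $W_1\circ Z$ and $W_2\circ Y$ have equally distributed projections on each $t\in D_0$. Since $D_0$ is dense, they have the same law.

This applies to $W_1=|t_0^\top Y|$ and $W_2=|t_0^\top Z|$ with $t_0\in D_0$. Taking norms, we get
$$\mathsf EW_1^{i\tau}\,\mathsf E|Z|^{i\tau}=c(\tau)\,\mathsf EW_1^{i\tau}\,\mathsf E|Y|^{i\tau}.$$
By (11) and $\ell(-t_0)=\overline{\ell(t_0)}$, the number $\mathsf EW_1^{i\tau}$ is a nonzero multiple of $\cosh(\tau\operatorname{Im}\ell(t_0))$. So it can be cancelled. Hence we may also take $W_1=|Y|$ and $W_2=|Z|$. ∎

## 4. Convergence of random sums to scale-mixed stable distributions

### 4.1. Necessary and sufficient conditions

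**Theorem 2.** *Let $\mathsf P(Z\ne0)>0$, and assume at least one of the following.*

(a) *The indices have finite means, and $N_n/\mathsf EN_n$ is uniformly integrable.*

(b) *$\mathsf E|Z|^p<\infty$ for every $0<p<2$.*

(c) *$r\ge2$, the first two coordinates of $X_1$ are independent, and no nontrivial linear combination of the first two coordinates of $Z$ vanishes almost surely.*

*Then (1) holds if and only if (2) holds for some strictly $\alpha$-stable $Y$ and some $U$ with $Z\stackrel d=U^{1/\alpha}\circ Y$. In case (b), $Y$ is centered normal or constant.*

**Proof.** The "if" part is the transfer theorem. For the "only if" part, by Lemma 3 it suffices to show that $\mathcal K$ has one element.

(a) No subsequence of $N_n/\mathsf EN_n=U_n/\mathsf EU_n$ tends to zero in probability. With Lemma 2(i), this shows that $\mathsf EU_n$ is bounded away from zero and infinity. So the laws corresponding to $\psi_\Psi$, $\Psi\in\mathcal K$, are uniformly integrable, and their means $m(\Psi)$ are bounded away from zero.

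For $\operatorname{Re}s\ge0$ we have $|1-e^{-us}-us|\le u|s|\min(2,u|s|)$. Therefore
$$\Phi(t)=(1-f(t))(1+o(1)),\qquad t\to0, \tag{12}$$
uniformly over $\Phi\in\mathcal K'=\{m(\Psi)\Psi:\Psi\in\mathcal K\}$.

For $\Phi\in\mathcal K'$ and $c>0$, invariance of $\mathcal K$ gives $a>0$ with $\Phi(c\,\cdot)/a\in\mathcal K'$. Applying (12) to both functions, we get
$$1-f(ct)=a\,(1-f(t))(1+o(1)).$$
Thus $a$ depends only on $c$. It is a measurable multiplicative function, so $a=c^\alpha$. Now apply (12) to $c^{-\alpha}\Phi(c\,\cdot)$ at the point $t/c$. By uniformity,
$$\Phi(t)=\lim_{c\to\infty}c^\alpha(1-f(t/c)).$$
Hence $\mathcal K'$ has one element, and so does $\mathcal K$.

(b) Let $\Psi\in\mathcal K$ and suppose that there is $t\in D_\Psi$. Take two Lévy processes $\xi,\xi'$ with exponent $\Psi$ and a time $W$ with Laplace transform $F_\Psi(x,\cdot)$, all independent. By (6), both $\xi(W)$ and $\xi'(W)$ have the law of $e^xZ$. So for every $0<p<2$,
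$$1-F_\Psi(x,2\operatorname{Re}\Psi(t))=\mathsf E\big[1-\cos t^\top(\xi(W)-\xi'(W))\big]\le C_pe^{px}.$$
By Lemma 4, $B=e^{2L}$ is a Bernstein function with $B(0)=0$.

By (10) and continuity, the exponent $B(\Psi)$ is homogeneous of degree two. It is therefore a quadratic form and has no Lévy measure. If $\Pi$ is the Lévy measure of $B$, the subordination formula [13, Theorem 30.1] gives $\int\mathsf P(\xi(u)\ne0)\,\Pi(du)=0$. So $B$ is linear, and $\Psi$ is a quadratic form. In this case $Z$ is symmetric, and $\Psi(t)$ is proportional to $(\mathsf E|t^\top Z|)^2$.

If instead $D_\Psi=\varnothing$, then $Z\stackrel d=Uv$ with $|v|=1$. Such a $Z$ is not symmetric, and it determines $v$. Thus the law of $Z$ determines $\Psi$ in both cases.

(c) Every $\Psi\in\mathcal K$ satisfies $\Psi(xe_1+ye_2)=\Psi^{(1)}(x)+\Psi^{(2)}(y)$, where $e_1,e_2$ are the first two basis vectors. By the assumption on $Z$, neither term vanishes identically, and they are not both purely imaginary. Say $\operatorname{Re}\Psi^{(1)}\not\equiv0$.

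Put $V=1/L'$. By (10), if $t\in D_\Psi$ and $L'(\Psi(t))\neq0$, then the derivative of $c\mapsto\Psi(ct)$ at $c=1$ is $V(\Psi(t))$. Fix $y$ and put $w=\Psi^{(2)}(y)$. For uncountably many values $s=\Psi^{(1)}(x)\in\mathbb C_+$, the difference $V(s+w)-V(s)$ is then the derivative of $c\mapsto\Psi^{(2)}(cy)$ at one. In particular, it does not depend on $s$.

Hence $V'(s+w)=V'(s)$ identically in $s$. This holds for uncountably many $w$, so $V$ is affine. Since $L(0+)=-\infty$, we get $V(s)=\alpha s$ with $\alpha>0$. Thus $\Psi=e^{\alpha\ell}$ on $D_\Psi$.

Let $\widetilde\Psi=e^{\tilde\alpha\tilde\ell}$ be another element of $\mathcal K$. By (9), $\tilde\ell-\ell$ is constant on a dense set. So $\widetilde\Psi=c\Psi^\theta$ with $\theta=\tilde\alpha/\alpha$. Additivity gives $(s+w)^\theta=s^\theta+w^\theta$ for a fixed $s\in\mathbb C_+$ and arbitrarily small $w\ne0$. This forces $\theta=1$. Since both functions are exponents, $c>0$, and the normalization gives $c=1$. ∎

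**Corollary 1.** *A limit in (1) with a finite covariance matrix is either a scale mixture of a centered normal law or is concentrated on a ray from the origin.*

### 4.2. Indices with moments of orders below one

**Theorem 3.** *Assume (1). Suppose that for some $k_n>0$ a subsequence of $N_n/k_n$ converges in distribution to $U\not\equiv0$, where $\mathsf EU^p<\infty$ for all $0<p<1$. Then the law of $Z$ is scale-mixed stable.*

**Proof.** Pass to a further subsequence on which $\Psi_{d_n}\to\Psi$ and $k_nH(d_n)$ converges in $[0,\infty]$. By Lemma 2(i), the latter limit is positive and finite. Hence $1-\psi_\Psi(s)\le C_ps^p$ for $s>0$ and $0<p<1$. If $D_\Psi=\varnothing$, there is nothing more to prove.

Otherwise use Lemma 4, and put
$$h(y)=L(e^y),\qquad \alpha=\sup\{\beta:\ 1-g(x)=O(e^{\beta x})\text{ as }x\to-\infty\}.$$
Since $1-g(h(y))\le C_pe^{py}$, the following implication holds for $\beta>0$:
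$$h(y)\ge y/\beta-C\ \text{ for all }y\le0\qquad\text{implies}\qquad\alpha\ge\beta. \tag{13}$$
By (8), $\alpha\ge\gamma$. By Lemma 4, $e^{\beta L}$ is concave for every finite $\beta\in(0,\alpha]$, and it vanishes at zero. Thus $0<\beta h'\le1$. Consequently $\alpha<\infty$, and $\delta(y)=h(y)-y/\alpha$ is nonincreasing.

For each $j$ there is $y_j$ with $\delta(y_j-j)-\delta(y_j+j)\le1/j$. Otherwise $\delta$ would grow at least linearly at $-\infty$, and (13) would apply with some $\beta>\alpha$. With $s_j=e^{y_j}$ we therefore have
$$L(s_js)-L(s_j)\to\alpha^{-1}\log s,\qquad s>0.$$

Choose $c_j$ with $M_\Psi(c_j)=s_j$. Along a subsequence, $T_{c_j}\Psi\to\widetilde\Psi\in\mathcal K$ and $L(s_j)-\log c_j\to b\in[-\infty,\infty]$. By the uniqueness in (6), and by (7),
$$F_{\widetilde\Psi}(x,s)=\lim_jF_\Psi(x-\log c_j,\,s_js)=g(x+b+\alpha^{-1}\log s).$$
The left-hand side is not constant in $s$, so $b$ is finite. Hence $F_{\widetilde\Psi}(x,s)=\psi_{\widetilde\Psi}(e^{\alpha x}s)$, and (6) gives
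$$f(t)=\psi_{\widetilde\Psi}\big(e^{-\alpha x}\widetilde\Psi(e^xt)\big),\qquad x\in\mathbb R .$$

For $t\in D_{\widetilde\Psi}$, the point $\widetilde\Psi(t)$ is isolated in its level set of $\psi_{\widetilde\Psi}$. The continuous function $x\mapsto e^{-\alpha x}\widetilde\Psi(e^xt)$ is therefore constant. Thus $\widetilde\Psi$ is homogeneous of degree $\alpha$, unless $D_{\widetilde\Psi}$ is empty, in which case it is linear. In both cases $f=\psi_{\widetilde\Psi}(\widetilde\Psi)$ is scale-mixed stable. ∎

**Corollary 2.** *If (1) holds, the indices have finite means, and $N_n/\mathsf EN_n$ does not tend to zero in probability, then $Z$ is scale-mixed stable.*

### 4.3. The generalized Linnik distribution

Let $\Sigma$ be positive definite, $0<\alpha\le2$ and $\nu>0$. The generalized Linnik vector $\mathbf L_{\alpha,\Sigma,\nu}$ has characteristic function $[1+(t^\top\Sigma t)^{\alpha/2}]^{-\nu}$.

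**Corollary 3.** *Consider the convergence $S_{N_n}/d_n\Longrightarrow\mathbf L_{\alpha,\Sigma,\nu}$.*

(i) *Suppose that $N_n/\mathsf EN_n$ is uniformly integrable, or that $\alpha=2$. Then the convergence is equivalent to (2), with $Y$ having exponent $(t^\top\Sigma t)^{\alpha/2}$ and $U$ having the gamma law with Laplace transform $(1+s)^{-\nu}$.*

(ii) *Suppose that $r\ge2$ and two coordinates of $X_1$ are independent. Then the convergence is equivalent to (2), with $Y$ normal with covariance matrix $2\Sigma$ and $U$ having the generalized Mittag-Leffler law with Laplace transform $(1+s^{\alpha/2})^{-\nu}$.*

**Proof.** Only necessity needs proof. Theorem 2 gives (2) with $Y$ of some index $\beta$. By Lemma 1, after rescaling $a_k$ and $k_n$, the exponent of $Y$ is $(t^\top\Sigma t)^{\beta/2}$. Then $\mathsf Ee^{-sU}=(1+s^{\alpha/\beta})^{-\nu}$.

Uniform integrability gives $0<\mathsf EU<\infty$, so $\beta=\alpha$. If $\alpha=2$, then $\beta=2$ by Theorem 2(b). In case (ii), say the first two coordinates are independent. The exponent at $e_1+ye_2$ is smooth in $y$ and equals $c_1+c_2|y|^\beta$ with $c_2>0$. So $\beta=2$. ∎

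The next theorem shows that the hypothesis of Corollary 2 cannot replace uniform integrability in Theorem 2(a). Since $\mathbf L_{\alpha,\Sigma,\nu}$ has all moments of orders below $\alpha$, it also shows that no single $p<2$ suffices in Theorem 2(b).

**Theorem 4.** *Let $0<\alpha<2$. There are symmetric summands belonging to no stable domain of attraction, and indices with finite means, such that $S_{N_n}/n\Longrightarrow\mathbf L_{\alpha,\Sigma,\nu}$ and no subsequence of $N_n/\mathsf EN_n$ tends to zero in probability.*

**Proof.** Put $a=\alpha/2$, $s_j=1/j!$ and
$$\phi(x)=\sum_{j\ge1}\log\frac{e^x+s_j}{e^x+2s_j},\qquad B(s)=s\,e^{-(1-a)\phi(\log s)} .$$
The intervals $(s_j,2s_j)$ are disjoint. Hence $0\le\operatorname{Im}\phi(x)\le\operatorname{Im}x$ for $0\le\operatorname{Im}x<\pi$, and $0\le\phi'\le1$ on $\mathbb R$.

We use the following criterion [14, Theorem 6.2]. A function holomorphic in $\mathbb C\setminus(-\infty,0]$ is a Bernstein function if it is positive on $(0,\infty)$ and has nonnegative imaginary part in the upper half-plane. This applies to $B$, which is an increasing bijection of $(0,\infty)$. It also applies to each $e^{x_m(w)}$, where
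$$x_0=0,\qquad x_{m+1}(w)=a\log w+(1-a)\phi(x_m(w)).$$
For $w>0$ this iteration is a contraction, and $e^{x_m(w)}\to B^{-1}(w^a)$. So $B^{-1}(w^a)$ is a Bernstein function, and
$$\Psi(t)=B^{-1}\big((t^\top\Sigma t)^{a}\big)$$
is an exponent. Let $\varphi=e^{-\Psi}$.

Since $s_{j+1}/s_j\to0$, the family $B(cs)/B(c)$ is relatively compact as $c\to0$. Its cluster points are $s$ and the functions
$$s\left[\frac{(s+2\sigma)(1+\sigma)}{(s+\sigma)(1+2\sigma)}\right]^{1-a},\qquad0<\sigma<\infty. \tag{14}$$
Indeed, the $j$th factor has this form with $\sigma=s_j/c$, and its logarithm is $O(\min(\sigma,1/\sigma))$. Thus $B$ is not regularly varying at zero. So $\lambda\mapsto\Psi(\lambda t)$ is not regularly varying with positive index for any $t\neq0$, and $X_1$ lies in no stable domain of attraction.

Let $W_n$ have Laplace transform $(1+n^\alpha B(s))^{-\nu}$. Then $\mathsf Ee^{-W_n\Psi(t/n)}$ is exactly the Linnik characteristic function. Put $k_n=1/B^{-1}(n^{-\alpha})$. The functions (14) have slope at most two at zero. Hence $W_n/k_n$ is tight, and its cluster laws are nonzero with means at most $2\nu$.

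We can therefore let $R_n\to\infty$ so slowly that $\mathsf E\min(W_n/k_n,R_n)$ stays bounded. Put $N_n=\lceil\min(W_n,R_nk_n)\rceil$. Truncation and rounding do not change the limits, and $\mathsf EN_n=O(k_n)$. ∎

## 5. A limit distribution that is not scale-mixed stable

**Theorem 5.** *For every $p\in(0,1)$ there are symmetric summands in $\mathbb R^2$ and indices $N_n$ with the following properties:*

* *$\sup_n\mathsf E(N_n/n)^p<\infty$, and no subsequence of $N_n/n$ tends to zero in probability;*
* *$S_{N_n}/n\Longrightarrow Z$, where $Z$ is not a scale mixture of any strictly stable law.*

The limit will be a mixture of a $1$-stable law with a mixing density that takes negative values. We need two lemmas. The first constructs a stable exponent with a flat point, which prevents its index from being raised. Flatness is a known obstruction to embedding norms in $L_p$; compare [7].

**Lemma 6.** *There is a symmetric $1$-stable exponent $\Lambda$ on $\mathbb R^2$, positive off the origin, such that $\Lambda(1,y)=1+O(y^4)$ as $y\to0$ and $\Lambda(1+\varepsilon\cos\log\Lambda)$ is an exponent for all sufficiently small $\varepsilon>0$.*

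**Proof.** Start from
$$\Lambda_0(t)=\frac{2t_1^2+t_2^2}{2\sqrt{t_1^2+t_2^2}}=\frac34\int_{-\pi/2}^{\pi/2}|t_1\cos\theta+t_2\sin\theta|\cos^2\theta\,d\theta .$$
Its Lévy density is a positive multiple of $x_1^2|x|^{-5}$, and $\Lambda_0(1,y)=1+O(y^4)$. The function $k(y)=\Lambda_0(y,1)-|y|$ is positive, is $O(|y|^{-3})$ at infinity, and satisfies $k''(y)=\frac32(1+y^2)^{-5/2}$ for $y>0$.

For $0\le\rho<R^2$ put
$$\Lambda(t)=(1-\rho R^{-2})\Lambda_0(t_1,t_2)+\rho R^{-2}\Lambda_0(t_1,Rt_2).$$
Then $\Lambda(1,y)=1+O(y^4)$, and the Lévy density of $\Lambda$ is at least $cx_1^2|x|^{-5}$ with $c>0$. Let $z=1+i$. We first choose $\rho$ and $R$ so that
$$I(\rho,R):=\int_0^\infty\big(\Lambda(y,1)^z-y^z\big)dy=0. \tag{15}$$

For $y>0$ we have $\Lambda(y,1)=y+(1-\rho R^{-2})k(y)+\rho R^{-1}k(y/R)$. The derivative $zv^i$ of $v^z$ is bounded on $(0,\infty)$. Substitute $y=Rv$ in the contribution of the last term and use dominated convergence. Uniformly for bounded $\rho$, this gives
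$$I(\rho,R)=I_0+\rho R^iJ+o(1),\qquad R\to\infty .$$
Here $I_0$ is the value at $\rho=0$, and two integrations by parts give
$$J=z\int_0^\infty v^ik(v)\,dv=\frac{3\,\Gamma(\frac{z+2}2)\Gamma(\frac{3-z}2)}{4(z+1)\Gamma(\frac52)}\ne0 .$$

If $I_0=0$, take $\rho=0$. Otherwise let $\zeta$ range over a small closed disc centered at $-I_0/J$, and put $\rho=|\zeta|$, $R=e^{2\pi m+\arg\zeta}$, with a continuous branch of the argument. Then $I\to I_0+J\zeta$ uniformly as the integer $m$ tends to infinity. For large $m$, Brouwer's theorem applied to $\zeta-I/J$ gives (15).

The function $\Lambda^z$ is homogeneous and smooth off the origin. Off the origin, its Fourier transform is therefore a smooth function $-(2\pi)^2\kappa(x)$, homogeneous of degree $-2-z$ [10, Theorems 7.1.16 and 7.1.18]. The function $\kappa$ is even in each coordinate, and
$$\Lambda(t)^z=\int(1-\cos t^\top x)\,\kappa(x)\,dx .$$
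Indeed, the difference of the two sides has Fourier transform supported at zero. It is thus a polynomial homogeneous of degree $z$, so it vanishes.

We claim that $\kappa(0,1)=0$. Write
$$\Lambda(t)^z-|t_1|^z=|t_2|^z\phi(t_1/|t_2|).$$
Here $\phi$ is integrable, and $\int\phi=0$ by (15). The Fourier transform of $|t_1|^z$ is supported on $\{x_2=0\}$. Test against $\delta^{-1}\eta(x_1/\delta)\vartheta(x_2)$, where $\eta\in C_c^\infty(\mathbb R)$ has integral one and $\vartheta\in C_c^\infty(0,\infty)$. Letting $\delta\to0$, we obtain
$$-(2\pi)^2\int\kappa(0,x_2)\vartheta(x_2)\,dx_2=\int\phi(y)\,dy\int|t_2|^{z+1}\hat\vartheta(t_2)\,dt_2=0 .$$
This proves the claim.

Smoothness, evenness and homogeneity now give $|\kappa(x)|\le Cx_1^2|x|^{-5}$. Hence $\Lambda+\varepsilon\operatorname{Re}\Lambda^z$ has a nonnegative Lévy density for small $\varepsilon$. ∎

For real $\theta$ put $h_\theta(w)=w\,(1+\varepsilon\cos(\log w+\theta))$, with $h_\theta(0)=0$.

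**Lemma 7.** *Let $0<\beta<1$. For every sufficiently small $\varepsilon>0$ there are a function $G$ that is not completely monotone and probability densities $p_\theta$ such that*
$$G(w)=\int_0^\infty e^{-uh_\theta(w)}p_\theta(u)\,du,\qquad w\ge0,\ \theta\in\mathbb R. \tag{16}$$
*Moreover, $p_\theta(u)/\min(1,u^{-1-\beta})$ is bounded away from zero and infinity, uniformly in $u$ and $\theta$.*

**Proof.** Let $\mathcal S=\{|\arg w|\le3\pi/4\}$, and let $\mathcal C$ be its boundary, oriented upwards. Put $m(u)=\min(u,u^{-\beta})$. We work with real functions $A$ on $(0,\infty)$ whose Laplace transforms $b$ extend holomorphically to $\mathcal S\setminus\{0\}$ and satisfy
$$|b(w)|\le C\min(|w|^{\beta-1},|w|^{-2}). \tag{17}$$
For such $A$ define
$$\partial^\zeta A(u)=\frac1{2\pi i}\int_{\mathcal C}e^{uw}w^\zeta b(w)\,dw,\qquad A_\theta(u)=\frac1{2\pi i}\int_{\mathcal C}e^{uh_\theta(w)}b(w)\,dw .$$
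Then $\partial^0A=A$ and $(\partial^\zeta A)'=\partial^{\zeta+1}A$, and $A_\theta$ is real.

In $\mathcal S$ we have $|h_\theta(w)-w|\le C\varepsilon|w|$. Replace the part of $\mathcal C$ inside $|w|\le1/u$ by the arc $|w|=1/u$ in $\mathcal S$. For small $\varepsilon$, (17) then gives
$$|A(u)|\le Cm(u),\qquad|A_\theta(u)-A(u)|\le C\varepsilon m(u). \tag{18}$$

*Choice of $A$.* Take $A=A^{(0)}+A^{(1)}$, where
$$A^{(0)}(u)=\frac{u(u-1)^2}{(1+u)^{3+\beta}},\qquad A^{(1)}(u)=u(u-1)^4e^{-u}P(u),$$
and $P$ is a polynomial that is nonnegative on $[0,\infty)$. For $A^{(0)}$, condition (17) follows by rotating the ray of integration to $\arg u=-\frac23\arg w$. For $A^{(1)}$, the transform is rational, has its only pole at $-1$, and is $O(|w|^{-2})$.

We choose $P$ so that
$$\partial^{1+i}A(1)=\partial^{2+i}A(1)=\partial^{2+2i}A(1)=0. \tag{19}$$
To see that this is possible, use
$$\partial^\zeta A^{(1)}(1)=\frac1{\Gamma(-\zeta)}\int_0^1(1-u)^{3-\zeta}ue^{-u}P(u)\,du .$$
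This holds for $-1<\operatorname{Re}\zeta<0$ by the convolution theorem, and for $-1<\operatorname{Re}\zeta<4$ by analytic continuation.

As $P$ varies, the triples of values at $\zeta=1+i,\ 2+i,\ 2+2i$ form a convex cone in $\mathbb C^3$. Suppose that this cone is not the whole space. Then it lies in a closed real half-space. Taking squares for $P$ and using Weierstrass's theorem, we get $(c_1,c_2,c_3)\ne0$ with
$$\operatorname{Re}\big(c_1y^{-1-i}+c_2y^{-2-i}+c_3y^{-2-2i}\big)\ge0,\qquad0<y<1 .$$
A nonzero trigonometric polynomial with mean zero takes negative values. Letting $y\to0$ therefore gives first $c_2=c_3=0$, and then $c_1=0$. This contradiction shows that (19) can be achieved. Note that $P$ does not depend on $\varepsilon$.

*Positivity.* We have $A\ge A^{(0)}$, $A(1)=0$ and $A''(1)>0$. Uniformly in $\theta$ and in $u$ near one,
$$A_\theta(u)=A(u)+\varepsilon u\operatorname{Re}\big(e^{i\theta}\partial^{1+i}A(u)\big)+\frac{\varepsilon^2u^2}4\Big[A''(u)+\operatorname{Re}\big(e^{2i\theta}\partial^{2+2i}A(u)\big)\Big]+O(\varepsilon^3).$$
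By (19), the second term is $O(\varepsilon(u-1)^2)$. Also by (19), the bracket is bounded below by a positive constant near one. So for small $\varepsilon$,
$$A_\theta(u)\ge c\big((u-1)^2+\varepsilon^2\big)$$
on a fixed neighbourhood of one. Outside it, (18) gives $A_\theta\ge cm$. Fix such an $\varepsilon$. Then $A_\theta\ge c_\varepsilon m$ everywhere, uniformly in $\theta$.

Now put
$$\widetilde A(u)=c_0\big(A(u)-\sigma ue^{-u}\big),$$
where $\sigma>0$ is small and $c_0>0$ is chosen so that $\int_0^\infty\widetilde A(u)\,du/u=1$. Apply (18) to $ue^{-u}$. For small $\sigma$, it follows that $\widetilde A_\theta/m$ is bounded away from zero and infinity. On the other hand, $\widetilde A(1)<0$. Define
$$G(w)=\int_0^\infty e^{-uw}\widetilde A(u)\frac{du}u,\qquad p_\theta(u)=\frac{\widetilde A_\theta(u)}u .$$
By Bernstein's theorem and uniqueness of Laplace transforms, $G$ is not completely monotone.

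*Proof of (16).* Let $\tilde b=-G'$ be the Laplace transform of $\widetilde A$, and let $v>0$. The sector $\mathcal S$ is star-shaped about $v$, and $|h_\theta'-1|\le C\varepsilon$ in it. So $|h_\theta(w)-h_\theta(v)|\ge|w-v|/2$ there. Fubini's theorem and the residue theorem give
$$\int_0^\infty e^{-uh_\theta(v)}\widetilde A_\theta(u)\,du=\frac1{2\pi i}\int_{\mathcal C}\frac{\tilde b(w)\,dw}{h_\theta(v)-h_\theta(w)}=\frac{\tilde b(v)}{h_\theta'(v)} .$$
Thus the two sides of (16) have the same derivative, and both vanish at infinity. Letting $w\downarrow0$ in (16) shows that $p_\theta$ has integral one. ∎

**Proof of Theorem 5.** Take $\beta\in(p,1)$, and take $\varepsilon$ small enough for Lemmas 6 and 7. Let the summands have characteristic function $e^{-\Psi}$, where $\Psi=h_0(\Lambda)$. Put $\theta_n=-\log n$, so that $n\Psi(t/n)=h_{\theta_n}(\Lambda(t))$.

Let $W_n$ have density $p_{\theta_n}$, and put $N_n=\lceil nW_n\rceil$. The bounds on $p_\theta$ give the stated properties of the indices. By (16),
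$$f(t):=G(\Lambda(t))=\mathsf E\exp\big(-nW_n\Psi(t/n)\big)$$
for every $n$. In particular, $f$ is a characteristic function and $1-f(t)=O(|t|^\beta)$. Rounding changes the right-hand side by at most $\Psi(t/n)$, which tends to zero. Hence $S_{N_n}/n\Longrightarrow Z$, where $Z$ has characteristic function $f$.

Suppose that $Z\stackrel d=U^{1/\alpha}\circ Y$ with $Y$ strictly $\alpha$-stable. By Lemma 1, the exponent of $Y$ is $c\Lambda^\alpha$. If $\alpha\le1$, then $G(w)=\mathsf Ee^{-cUw^\alpha}$ is completely monotone, contrary to Lemma 7.

If $1<\alpha\le2$, write $\Lambda(t)^\alpha=\int|t^\top e|^\alpha\varrho(de)$ with a finite measure $\varrho$ on the unit circle. Since $\Lambda(0,1)>0$, this measure is not concentrated on the first coordinate axis. The function $|v|^\alpha$ is strongly convex on $[-2,2]$. So for some $c'>0$,
$$\Lambda(1,y)^\alpha+\Lambda(1,-y)^\alpha-2\Lambda(1,0)^\alpha\ge c'y^2,\qquad|y|\le1 .$$
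This contradicts $\Lambda(1,y)=1+O(y^4)$. ∎

**Remark.** Lemma 6 uses two dimensions. We do not know whether every limit in (1) on the real line is scale-mixed stable when no condition is imposed on the indices or on the limit.
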